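# DISTANCE COVARIANCE SCREENING WITH HEAVY TAILS AND WITHOUT NEGATIVE TYPE: OPTIMAL SAMPLE SIZE AND MODEL SIZE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distance covariance screening for random objects has been justified under exponential moment conditions, for signals of order $n^{-\kappa}$ with $\kappa<1/2$. We study it in arbitrary separable metric spaces. We assume only bounded first moments and a bounded moment of order $\alpha\in(1/2,1]$ for the product of the predictor and response distances. Let $\beta=2-1/\alpha$. In spaces of negative type, the usual rule misses an important predictor with probability $O(\exp(-c_1n^{1-\kappa/\beta}))$ for every $\kappa<\beta$. In every response space that is not of negative type, the same rule can fail once $\kappa\ge1/2$. An upper quartile of blockwise distance covariances restores the exponential bound in all spaces. When the unimportant predictors are marginally independent of the response, we determine, up to constants and for small signals, the minimax sample size for retaining all important predictors among $d\le p/4$ selected ones. A ranking with no tuning parameters attains it. For arbitrarily dependent predictors, we bound the size of the selected set in terms of a nonlinear correlation eigenvalue.

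*Keywords and phrases:* Distance covariance, Heavy tails, Minimax optimality, Negative type, Sure screening property.

## 1 Introduction

An imaging-genetics study may relate a diffusion tensor, which is a $3\times3$ symmetric positive definite (SPD) matrix, to far more genetic markers than there are subjects. Most predictors must then be discarded before a Fréchet regression can be fitted. Yan et al. (2025) proposed to keep those whose sample distance covariance (DC) with the response is at least $cn^{-\kappa}$. Their Theorem 1 gives a uniform deviation bound and the sure screening property, and allows $\log p=o(n^{(1-2\kappa)/3})$. It assumes exponential moments of the squared distances and, for sure screening, metrics of strong negative type and signals of at least $2cn^{-\kappa}$, with $\kappa<1/2$. They leave open the choice of the threshold and the size of the selected set.

In earlier work, Li, Zhong and Zhu (2012) obtained the same range for Euclidean data, and $\log p=o(n^{1-2\kappa})$ for bounded data. Ma, Ke and Ren (2023) proposed truncating Euclidean distances to cope with heavy tails. Other screening utilities for random objects include ball correlation (Pan et al., 2019) and Fréchet coefficients of determination (Tian, Kang and Zhong, 2025; Xu et al., 2026). Their signal conditions concern those utilities rather than DC.

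In spaces of negative type, DC is a squared Hilbert norm (Lyons, 2013; Sejdinovic et al., 2013). For bounded data in such spaces, standard concentration of that norm already handles signals of order $(\log p)/n$, and we do not regard this case as new. The argument does not cover heavy tails. Without negative type, there is no norm to concentrate.

We treat both difficulties, under the moment condition stated in the abstract.

(a) In spaces of negative type, the rule of Yan et al. (2025), unchanged, has an exponentially small miss probability. Second moments allow every $\kappa<1$, with exponent $n^{1-\kappa}$. For $\kappa\ge1/2$, negative type of the response space is necessary for this rule.

(b) A quartile rule has a miss exponent of the same order in every separable metric space. It also satisfies an optimal deviation bound and a bound on the model size.

(c) A calibrated version gives valid p-values for marginal independence. Suppose that the $s$ important predictors have DC at least $2\rho$, for small $\rho$, and that the others are marginally independent of the response. The minimax sample size for retaining all $s$ among $d\le p/4$ predictors is then of order

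$$\rho^{-1}\{\log(2s)+\log(p/d)\}\quad(\beta=1),\qquad \rho^{-1/\beta}\Big\{\log(2s)+\frac{\log(p/d)}{\log(1/\rho)}\Big\}\quad(\beta<1).$$

Ranking by the p-values attains it.

Several ingredients have precedents. Aggregating blocks by an order statistic is the median-of-means idea, applied to U-statistics by Joly and Lugosi (2016) and to positive definite kernels by Lerasle et al. (2019). Li et al. (2020) split the sample for distributed screening. Exponential lower tails under weak moments appear for sample covariances in Oliveira (2016). Our replacement for negative type is that a block statistic exceeds its target, up to a small error, with probability close to one half or more, however large its variance. This is in the spirit of Feige (2006). The size bounds adapt the eigenvalue argument of Fan and Song (2010).

Section 2 presents the procedures and theorems. Section 3 shows that the size bounds are sharp, Section 4 specializes to diffusion tensors, and Section 5 concludes. The proofs are in the Supplementary Material.

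## 2 Method

### 2.1 Background

Let $X_1,\dots,X_p$ and $Y$ take values in separable metric spaces $(\mathcal X_k,d_{\mathcal X_k})$ and $(\mathcal Y,d_{\mathcal Y})$. We observe $n\ge4$ independent copies of $(X_1,\dots,X_p,Y)$, and a prime denotes a further copy. Under finite first moments, put $a_k(x)=\mathrm E\,d_{\mathcal X_k}(x,X_k)$, $b(y)=\mathrm E\,d_{\mathcal Y}(y,Y)$ and

$$A_k(x,x')=d_{\mathcal X_k}(x,x')-a_k(x)-a_k(x')+\mathrm E\,a_k(X_k).$$

Define $B(y,y')$ from $d_{\mathcal Y}$ in the same way. The DC of Lyons (2013) is

$$\omega_k=\mathrm E[A_k(X_k,X_k')B(Y,Y')].$$

First moments suffice for its existence; see Janson (2021).

For a sample of size $m$, let $\widehat A$ and $\widehat B$ be the doubly centered distance matrices. The sample DC is $m^{-2}\sum_{i,j}\widehat A_{ij}\widehat B_{ij}$, and $\widehat\omega_k$ denotes its value on the full sample. We write $\widehat S_2$ for the product of the grand means of the two distance matrices.

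A metric has *negative type* if $v^TDv\le0$ for each of its finite distance matrices $D$ and each $v$ with $\sum_iv_i=0$. Following Yan et al. (2025), the *important set* $\mathcal I$ is the smallest set such that $Y$ is independent of $X_{\mathcal I^c}$ given $X_{\mathcal I}$. Their rule, with threshold $\rho=cn^{-\kappa}$, is

$$\widehat{\mathcal I}=\{k:\widehat\omega_k\ge\rho\}.$$

### 2.2 Proposed Variable Screening

For $4\le m\le n$, form $J_m=\lfloor n/m\rfloor$ disjoint blocks of $m$ observations. Let $\widehat\omega_k^{(j)}$ and $\widehat S_{2,k}^{(j)}$ be computed from block $j$. The *upper quartile* $\operatorname{uq}$ of $J$ numbers is their $\lceil J/4\rceil$-th largest value. Define

$$\widetilde\omega_{k,m}=\operatorname{uq}_j\widehat\omega_k^{(j)},\qquad \widetilde{\mathcal I}_m=\{k:\widetilde\omega_{k,m}\ge\rho\}.\tag{2.1}$$

To avoid choosing $m$ and $\rho$, we normalize each block as in Székely, Rizzo and Bakirov (2007), and let $m$ range over the powers of two in $[4,n]$:

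$$T_{k,m}=\operatorname{uq}_j\frac{m|\widehat\omega_k^{(j)}|}{\widehat S_{2,k}^{(j)}},\qquad \widehat\pi_k=\min\Big\{1,\ \min_m\Big(\frac{3328}{T_{k,m}}\Big)^{J_m/4}\Big\}.\tag{2.2}$$

Here $0/0=0$ and $3328/0=\infty$.

### 2.3 Theoretical Properties

**Assumption 1.** *There are $\alpha\in(1/2,1]$ and $M>0$ such that, for all $k$, the first moments are finite and*

$$\mathrm E\,a_k(X_k)\,\mathrm E\,b(Y)\le M,\qquad \mathrm E\big[\{a_k(X_k)b(Y)\}^\alpha\big]\le M^\alpha.$$

**Assumption 2.** $\min_{k\in\mathcal I}\omega_k\ge2\rho$.

**Assumption 3.** *The spaces $\mathcal X_1,\dots,\mathcal X_p,\mathcal Y$ have negative type.*

Throughout, $0<\rho\le M$ and

$$\beta=2-1/\alpha,\qquad \varepsilon=(\rho/M)^{1/\beta},\qquad \ell=1+(1-\beta)\log(1/\varepsilon).$$

Assumption 1 is a polynomial moment condition. Suppose that $\|d_{\mathcal X_k}(X_k,o_k)\|_q\le M_1$ and $\|d_{\mathcal Y}(Y,o)\|_r\le M_2$ for some base points, where $q,r\in[1,\infty]$ are not both 1. Hölder's inequality gives Assumption 1 with

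$$M=4M_1M_2,\qquad \beta=\min\{1,\ 2-1/q-1/r\}.$$

So $\beta=1$ under second moments, and also for bounded predictors with an integrable response. Assumption 2 is the signal condition of Yan et al. (2025) without the restriction $\kappa<1/2$. Assumption 3 is used only where stated.

For the model size, let $\Lambda$ be the smallest number such that

$$\operatorname{Var}\sum_kf_k(X_k)\le\Lambda\sum_k\operatorname{Var}f_k(X_k)$$

for all square-integrable real $f_k$. This is the largest nonlinear correlation eigenvalue (Guo and Zhang, 2022). If the predictors form independent groups, $\Lambda$ is at most the largest group size.

We begin with the original rule.

**Theorem 1.** *Under Assumptions 1–3,*

$$P(\mathcal I\subseteq\widehat{\mathcal I})\ge1-6|\mathcal I|\exp\Big\{-n\Big(\frac{\rho}{5000M}\Big)^{1/\beta}\Big\}.\tag{2.3}$$

*If also $\mathrm Ee^{a_k(X_k)/K_0}\le2$ for all $k$ and $\mathrm Ee^{b(Y)/K_0}\le2$, then for some $c_1=c_1(K_0,M)>0$,*

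$$P(|\widehat{\mathcal I}|\le2\Lambda M/\rho)\ge1-6p\exp(-c_1n\rho).\tag{2.4}$$

**Remark 1.** The assumptions of Yan et al. (2025), read uniformly in $k$, imply all conditions of Theorem 1 with $\beta=1$. Their exponent $n^{(1-2\kappa)/3}$ for sure screening thus becomes $n^{1-\kappa}$, and (2.4) answers their question about $|\widehat{\mathcal I}|$.

The extension to $\kappa\ge1/2$ depends on the geometry.

**Proposition 1.** *Suppose that $\mathcal Y$ is not of negative type, and let $\rho=cn^{-\kappa}$ with $\kappa\ge1/2$. For all large $n$ there is a law, with one binary predictor and with $Y$ in a fixed finite set, such that $\mathcal I=\{1\}$ and $\omega_1=2\rho$, while $P(\mathcal I\not\subseteq\widehat{\mathcal I})$ converges to a positive limit. The limit is $1/2$ when $\kappa>1/2$.*

The quartile rule has no such restriction.

**Theorem 2.** *There is an absolute constant $C_0$ such that, under Assumption 1 and for $4\le m\le n$,*

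$$P\Big(\max_k|\widetilde\omega_{k,m}-\omega_k|>C_0Mm^{-\min(\beta,1/2)}\Big)\le pe^{-J_m/13}.\tag{2.5}$$

*Suppose further that $\rho\ge C_0Mm^{-\beta}$. Then*

$$P\big(|\widetilde{\mathcal I}_m|\le C_0\Lambda(M/\rho)^2\big)\ge1-pe^{-J_m/13},\tag{2.6}$$

*and under Assumption 3 the size bound may be replaced by $2\Lambda M/\rho$. For the same $\rho$, Assumptions 1 and 2 give*

$$P(\mathcal I\subseteq\widetilde{\mathcal I}_m)\ge1-|\mathcal I|e^{-J_m/13}.\tag{2.7}$$

**Remark 2.** With a suitable $m$, (2.5) bounds the probability of an error above $\delta\le M/512$ by $2p\exp\{-c_1n(\delta/M)^{\max(2,1/\beta)}\}$. Moments of order $4/3$ therefore give the range $\log p=o(n^{1-2\kappa})$ that Li, Zhong and Zhu (2012) obtained for bounded data. No estimator has an exponent of larger order (Supplement E). The smallest admissible $m$ in (2.7) gives an exponent of order $n\varepsilon$, as in (2.3). When $\beta>1/2$, sure screening is thus possible at signal levels below the estimation error.

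In the next two theorems, the positive constants $c_1,c_2,C_1$ depend only on $\alpha$.

**Theorem 3.** *If $X_k$ is independent of $Y$, then $P(\widehat\pi_k\le u)\le u$ for all $u\in(0,1)$, with no moment assumption. Under Assumptions 1 and 2,*

$$P\Big(\max_{k\in\mathcal I}\widehat\pi_k\le e^{-c_1n\varepsilon\ell}\Big)\ge1-2|\mathcal I|e^{-c_1n\varepsilon}.\tag{2.8}$$

Let $\mathcal P$ be the class of laws, on arbitrary separable metric spaces, that satisfy Assumptions 1 and 2, have $|\mathcal I|=s$, and have $X_k$ independent of $Y$ for each $k\notin\mathcal I$.

**Theorem 4.** *Let $\rho\le M/512$ and $1\le s\le d\le p/4$, and put*

$$n^*=\Big(\frac M\rho\Big)^{1/\beta}\Big\{\log(2s)+\frac{\log(p/d)}{\ell}\Big\}.$$

*(i) If $n\ge C_1n^*$, the $d$ predictors with the smallest $\widehat\pi_k$ include $\mathcal I$ with probability at least $3/4$, for every law in $\mathcal P$. The probability tends to one uniformly as $n/n^*\to\infty$.*

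*(ii) If $n\le c_2n^*$, every rule that selects at most $d$ predictors includes $\mathcal I$ with probability less than $3/4$, for some law in $\mathcal P$ with real-valued variables.*

**Remark 3.** The case $d=s$ is exact recovery. Fix $s$ and $M$, and let $\rho=cn^{-\kappa}$ with $0<\kappa<\beta$. The largest feasible $\log p$ has order $n^{1-\kappa}$ if $\beta=1$, and $n^{1-\kappa/\beta}\log n$ if $\beta<1$. The restriction $\alpha>1/2$ is necessary: under first moments alone, no sample size suffices uniformly (Supplement E).

### 2.4 Algorithm and Tuning Parameter Selection

**Algorithm 1: Calibrated quartile screening**

*Input:* the sample, and either a model size $d$ or a level $u$.

1. For each $k$ and each power of two $m\in[4,n]$, compute $T_{k,m}$.
2. Compute $\widehat\pi_k$ by (2.2).
3. Return the $d$ predictors with the smallest $\widehat\pi_k$, or all $k$ with $\widehat\pi_k\le u$.

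Since $\sum_mJ_mm^2\le2n^2$, the cost is $O(pn^2)$, as for the original rule. The algorithm does not use $\alpha$, $M$, $\rho$ or $s$. At level $u$ it retains, on average, at most $pu$ predictors that are marginally independent of $Y$, whatever their mutual dependence.

Theorem 2 also supports the customary size $d=\lfloor n/\log n\rfloor$. Fix $M$ and let $\rho=cn^{-\kappa}$. On the events in (2.6) and (2.7), the $d$ largest $\widetilde\omega_{k,m}$ include $\mathcal I$ for large $n$ if $\Lambda n^{2\kappa}\log n=o(n)$. Under Assumption 3, $\Lambda n^\kappa\log n=o(n)$ suffices.

## 3 Examples

Both powers of $\rho$ in the size bounds are sharp. Let $X_1,\dots,X_s$ be independent uniform signs with the usual metric, and let $Y=(X_1,\dots,X_s)$. Then $\Lambda=1$, $|\mathcal I|=s$ and $A_k(x,x')=-xx'$. Put $V=\langle Y,Y'\rangle$. For both metrics below, Assumption 1 holds with $\alpha=M=1$, and symmetry gives $\omega_k=-\mathrm E[Vd_{\mathcal Y}(Y,Y')]/s$.

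**Scheme I: Negative type.** The normalized Hamming metric is $(1-V/s)/2$, so $\omega_k=1/(2s)$. With $\rho=1/(4s)$, any set containing $\mathcal I$ has at least $1/(4\rho)$ elements.

**Scheme II: A general metric.** Let $s$ be odd. Give distinct points distance $1/2$ if their inner product is positive, and distance 1 otherwise. This is a metric, and

$$d_{\mathcal Y}(Y,Y')=\tfrac34-\tfrac14\operatorname{sign}V-\tfrac12\mathbf 1\{V=s\}.$$

Since $\mathrm E|V|\ge(\mathrm EV^2)^{3/2}/(\mathrm EV^4)^{1/2}\ge\sqrt{s/3}$, we have $\omega_k\ge\mathrm E|V|/(4s)\ge1/(7\sqrt s)$. With $\rho=1/(14\sqrt s)$, any set containing $\mathcal I$ has at least $(14\rho)^{-2}$ elements.

## 4 Application: Diffusion Tensors

Genotypes are bounded, so a first moment of the tensor's distance to a base point gives $\beta=1$. The Cholesky and log-Euclidean metrics are Euclidean distances after a transformation. They have negative type, and Theorem 1 applies.

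The affine-invariant metric $d_{\mathcal Y}(P,Q)=\|\log(P^{-1/2}QP^{-1/2})\|_F$ on $3\times3$ SPD matrices is known not to have negative type. Otherwise $g\mapsto d_{\mathcal Y}(I,gg^T)$ would be an unbounded continuous function conditionally of negative type on $SL_3(\mathbb R)$. This group has property (T), which forces all such functions to be bounded (Bekka, de la Harpe and Valette, 2008, Chapters 1–2). By Proposition 1, the original rule can fail for this metric when $\kappa\ge1/2$.

Algorithm 1 covers all three metrics. Suppose that Assumptions 1 and 2 hold with $\alpha=1$ at each of $N$ voxels. Let $\delta\in(0,1/2)$, $u=\delta/(Np)$ and $n\ge c_1^{-1}(M/\rho)\log(2Np/\delta)$. By Theorem 3 and a union bound, with probability at least $1-2\delta$, every voxel retains all its important predictors and none that is marginally independent of its tensor. No condition on spatial dependence is needed.

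## 5 Conclusion

Over the class $\mathcal P$, the sample size needed for screening is governed by the moment index $\beta$. Allowing arbitrary metrics does not change its order. The geometry does affect whether the original rule works for weak signals, and how large the selected set may have to be.

Our constants are conservative, and we have not evaluated the procedures numerically. As with any marginal method, an important predictor with no marginal signal lies outside the guarantees. The sharp constant in Theorem 4 for $\beta<1$ is a natural next question.

## SUPPLEMENTARY MATERIAL

### A Notation and Cited Results

We use the following standard facts.

**(F1)** (von Bahr and Esseen, 1965.) Real martingale differences satisfy $\mathrm E|\sum_i\zeta_i|^t\le2\sum_i\mathrm E|\zeta_i|^t$ for $1\le t\le2$.

**(F2)** (Berry–Esseen.) If $S$ is a sum of i.i.d. centered variables bounded by $L$, and $\operatorname{Var}S=v^2>0$, then $S/v$ is within Kolmogorov distance $L/v$ of $N(0,1)$.

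**(F3)** (Pinelis and Sakhanenko, 1986.) Let $\zeta_i$ be i.i.d. and centered in a separable Hilbert space, with $\mathrm E\|\zeta_i\|^j\le j!\sigma^2L^{j-2}/2$ for all $j\ge2$. Then

$$P\Big(\Big\|n^{-1}\sum_i\zeta_i\Big\|\ge t\Big)\le2\exp\{-nt^2/(2\sigma^2+2Lt)\}.$$

The condition holds if $\|\zeta_i\|\le L$ and $\mathrm E\|\zeta_i\|^2\le\sigma^2$.

**(F4)** (Hoeffding.) Consider $J$ independent events. If each has probability at least $0.45$, then fewer than $J/4$ occur with probability at most $e^{-J/13}$. If each has probability at most $0.05$, then at least $J/4$ occur with probability at most $e^{-J/13}$.

If $Y$ is almost surely constant, the upper bounds are trivial. Otherwise we rescale the metrics, unless stated differently, so that $M=1$, $\mathrm Eb(Y)=1$ and $\mathrm Ea_k(X_k)\le1$. When one predictor is fixed we drop $k$, and $Z_i=(X_i,Y_i)$ denotes observation $i$. Put

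$$W=a(X)b(Y),\qquad K(z,z')=A(x,x')B(y,y'),\qquad h(z)=\mathrm EK(z,Z').$$

The triangle inequality gives $|d_{\mathcal X}(x,x')-a(x')|\le a(x)$ and $0\le\mathrm Ea(X)\le2a(x)$. Hence, as in Lyons (2013) and Janson (2021),

$$|A(x,x')|\le2\min\{a(x),a(x')\},\qquad \|A(X,X')\|_2\le2\,\mathrm Ea(X)\le2.\tag{A.1}$$

The same holds for $B$, and $\mathrm EA(x,X)=0$ for every $x$. It follows that $|K(Z,Z')|\le4\min(W,W')$. Bounding the minimum by $\sqrt{WW'}$ and by $W^{1-\alpha}W'^\alpha$ gives

$$|\omega|\le\|K(Z,Z')\|_{2\alpha}\le4,\qquad |h(Z)|\le4W^{1-\alpha}.\tag{A.2}$$

We use repeatedly that $1-1/(2\alpha)=\beta/2$ and $(1-\alpha)/\alpha=1-\beta$.

Under Assumption 3, Schoenberg's theorem (see Lyons, 2013) gives a map $\phi$ into a separable Hilbert space with $d_{\mathcal X}(x,x')=\frac12\|\phi(x)-\phi(x')\|^2$. There is a similar map $\psi$ for $\mathcal Y$. Center them so that $\mathrm E\phi(X)=0$ and $\mathrm E\psi(Y)=0$. Then

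$$A(x,x')=-\langle\phi(x),\phi(x')\rangle,\qquad \|\phi(x)\|^2\le2a(x),\qquad \mathrm E\|\phi(X)\|^2=\mathrm Ea(X).$$

Let $\xi(z)=\phi(x)\otimes\psi(y)$, $\Gamma=\mathrm E\xi(Z)$ and $\widehat\Gamma=\bar\xi-\bar\phi\otimes\bar\psi$, where bars denote sample means. We obtain

$$\omega=\|\Gamma\|^2,\quad \widehat\omega=\|\widehat\Gamma\|^2,\quad K(z,z')=\langle\xi(z),\xi(z')\rangle,\quad \|\xi(Z)\|\le2\sqrt W.\tag{A.3}$$

### B Lemmas

In Lemmas 1–3, $\widehat\omega$ is computed from $m\ge4$ observations, and $L_m=m^{-1}\sum_i\{h(Z_i)-\omega\}$.

**Lemma 1.** *Under Assumption 1, $\widehat\omega=\omega+2L_m+R_m$ with $\mathrm E|R_m|^{1/2}\le23m^{-\beta/2}$.*

*Proof.* Let $A_{ij}=A(X_i,X_j)$, with row means $\bar A_i$ and grand mean $\bar A$, and similarly for $B$. Doubly centering $(A_{ij})$ gives $\widehat A$, so

$$\widehat\omega=\frac1{m^2}\sum_{i,j}K(Z_i,Z_j)-\frac2m\sum_i\bar A_i\bar B_i+\bar A\bar B.$$

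The last two terms total at most $3s_As_B$ in absolute value, where $s_A^2=m^{-1}\sum_i\bar A_i^2$. The off-diagonal part of $\bar A_i$ has second moment at most $4/m$. Thus

$$\mathrm Es_A\le2m^{-1/2}+m^{-3/2}\sum_i\mathrm E|A_{ii}|\le4m^{-1/2}.$$

By Cauchy–Schwarz, $\mathrm E(3s_As_B)^{1/2}\le7m^{-1/2}$.

Let $D=m^{-2}\sum_iK(Z_i,Z_i)$. Subadditivity of $x^\alpha$ gives $\mathrm E|D|^\alpha\le4^\alpha m^{1-2\alpha}$, so $\mathrm E|D|^{1/2}\le2m^{-\beta/2}$.

The off-diagonal part of the first term is $(1-1/m)\mathcal U$, where $\mathcal U$ is the U-statistic with kernel $K$. We have $\mathrm E|\mathcal U/m|^{1/2}\le2m^{-1/2}$. Write $\mathcal U=\omega+2L_m+\mathcal U_2$, where $\mathcal U_2$ has the degenerate kernel $g(z,z')=K(z,z')-h(z)-h(z')+\omega$. By (A.2), $\|g\|_{2\alpha}\le16$. Apply (F1) to the martingale differences $\sum_{i<j}g(Z_i,Z_j)$, indexed by $j$, and then to each inner sum given $Z_j$. This yields

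$$\|\mathcal U_2\|_{2\alpha}\le64\binom m2^{-\beta/2}\le128m^{-\beta}.$$

The four contributions to $\mathrm E|R_m|^{1/2}$ sum to at most $(7+2+2+\sqrt{128})m^{-\beta/2}$. ∎

**Lemma 2.** *Under Assumption 1, for an absolute constant $C$,*

*(a) $P(L_m\ge-Cm^{-\beta})\ge0.48$;*

*(b) $\mathrm E|L_m|\le16m^{-\min(\beta,1/2)}$;*

*(c) if Assumption 3 also holds, $\mathrm E|L_m|\le8\sqrt\omega\,m^{-\beta/2}$.*

*Proof.* (a) Let $w=(100m)^{1/\alpha}$ and $h_i=h(Z_i)\mathbf 1\{W_i\le w\}$. With probability at least $0.99$, no term is truncated. By (A.2),

$$|h_i|\le H:=400m^{1-\beta},\qquad |\mathrm Eh_i-\omega|\le4w^{1-2\alpha}\le4m^{-\beta}.$$

Let $S=\sum_i(h_i-\mathrm Eh_i)$ have variance $v^2$. If $v\ge200H$, then (F2) gives $P(S\ge0)\ge0.49$. Otherwise Chebyshev's inequality gives $P(S\ge-400H)\ge3/4$. In both cases $L_m\ge-400H/m-4m^{-\beta}$ with probability at least $0.48$.

(b), (c) By (F1), $\mathrm E|L_m|\le4\|h(Z)\|_t\,m^{1/t-1}$ for $1\le t\le2$. For (b), take $t=1/\{1-\min(\beta,1/2)\}$. Then $t(1-\alpha)\le\alpha$, so $\|h(Z)\|_t\le4$. For (c), take $t=2\alpha$ and use $|h(Z)|\le2\sqrt{W\omega}$, which follows from (A.3). ∎

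**Lemma 3.** *If $X$ and $Y$ are independent, then $\mathrm E(m|\widehat\omega|/\widehat S_2)\le13$, with no moment assumption.*

*Proof.* Permuting the responses by an independent uniform permutation $\sigma$ preserves the law of the sample and the value of $\widehat S_2$. It therefore suffices to average over $\sigma$ for fixed data with $\widehat S_2>0$. Rescale both distance matrices to have grand mean $1/m$. The statistic becomes $m|\sum_{i,j}\widehat A_{ij}\widehat B_{\sigma(i)\sigma(j)}|$.

The argument for (A.1), applied to the empirical law, gives $\sum_{i,j}\widehat A_{ij}^2\le4$ and $\widehat A_{ii}\le0$. Also $\sum_i\widehat A_{ii}=-1$. Hence $\mathrm E_\sigma|\sum_i\widehat A_{ii}\widehat B_{\sigma(i)\sigma(i)}|=1/m$.

For the off-diagonal sum $O$ we use the classical second moment calculation of Mantel (1967). With all sums over distinct indices, let

$$u_2=\sum\widehat A_{ij}^2,\qquad u_3=\sum\widehat A_{ij}\widehat A_{il},\qquad u_4=\sum\widehat A_{ij}\widehat A_{lr}.$$

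Define $v_2,v_3,v_4$ from $\widehat B$ in the same way, and put $g=\sum_i\widehat A_{ii}^2\in[0,1]$. The rows of $\widehat A$ sum to zero, so $u_3=g-u_2$ and $2u_2+4u_3+u_4=1$. Thus $0\le u_2\le4$, $|u_3|\le4$ and $|u_4|=|1+2u_2-4g|\le9$. Writing $(m)_j$ for the falling factorial,

$$\mathrm E_\sigma O^2=\frac{2u_2v_2}{(m)_2}+\frac{4u_3v_3}{(m)_3}+\frac{u_4v_4}{(m)_4}\le\frac{32}{(m)_2}+\frac{64}{(m)_3}+\frac{81}{(m)_4}\le\frac{144}{m^2}.$$

The last inequality holds at $m=4$, and each $m^2/(m)_j$ decreases in $m$. So $\mathrm E_\sigma|O|\le12/m$. ∎

**Lemma 4.** *Let $\eta_k=\mathrm E|h_k(X_k,Y)|$. Under Assumption 1, $\sum_k\eta_k^2\le16\Lambda$. If Assumption 3 also holds, $\sum_k\omega_k\le\Lambda$.*

*Proof.* Let $\sigma_k=\operatorname{sign}h_k(X_k,Y)$. Then

$$\sum_k\eta_k^2=\mathrm E\Big[B(Y,Y')\sum_k\eta_k\sigma_kA_k(X_k,X_k')\Big].$$

Given the unprimed variables, the inner sum is a sum of centered functions of the $X_k'$. By the definition of $\Lambda$ and (A.1), its second moment is at most $4\Lambda\sum_k\eta_k^2$. Cauchy–Schwarz and $\|B\|_2\le2$ give the first claim.

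For the second, let $\psi_j$ be the coordinates of $\psi(Y)$ in an orthonormal basis, and put $t_{kj}=\|\mathrm E[\phi_k(X_k)\psi_j]\|$. Then $\omega_k=\sum_jt_{kj}^2$. Fix $j$, and choose unit vectors $e_k$ with $t_{kj}=\mathrm E[f_k\psi_j]$, where $f_k=\langle e_k,\phi_k(X_k)\rangle$. Each $f_k$ is centered with variance at most 1, so

$$\sum_kt_{kj}^2=\mathrm E\Big[\psi_j\sum_kt_{kj}f_k\Big]\le\|\psi_j\|_2\Big(\Lambda\sum_kt_{kj}^2\Big)^{1/2}.$$

Hence $\sum_kt_{kj}^2\le\Lambda\mathrm E\psi_j^2$. Sum over $j$ and use $\mathrm E\|\psi(Y)\|^2=1$. ∎

### C Proofs of Theorem 1 and Proposition 1

*Proof of (2.3).* Fix $k\in\mathcal I$. We bound $\|\widehat\Gamma\|$ from below by projecting it on one fixed direction, along which the summands are bounded. Let $\delta=10^{-4}$, $\tau=(\delta\omega)^{1/\beta}\le1$ and

$$F=\{(x,y):a(x)b(y)\le\tau^{-1/\alpha},\ a(x)\le1/\tau,\ b(y)\le1/\tau\}.$$

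Markov's inequality gives $P(Z\notin F)\le3\tau$. Put $\Gamma_0=\mathrm E[\xi(Z)\mathbf 1_F(Z)]$. By Hölder's inequality and (A.3), $\|\Gamma-\Gamma_0\|\le2(3\tau)^{\beta/2}\le0.04\sqrt\omega$. Therefore

$$\|\Gamma_0\|\le1.04\sqrt\omega,\qquad \langle\Gamma,\Gamma_0\rangle\ge0.96\,\omega.$$

Let $f(z)=\langle\xi(z),\Gamma_0\rangle=\mathrm E[K(z,Z')\mathbf 1_F(Z')]$. We have

$$\mathrm E[W\mathbf 1\{W\le\tau^{-1/\alpha}\}]\le\tau^{\beta-1}=\delta\omega/\tau.$$

Since $|K(z,Z')|\le4W'$, it follows that $|f(z)|\le4\delta\omega/\tau$ for every $z$. Use this bound on $\{W>\tau^{-1/\alpha}\}$, and $f^2\le4W\|\Gamma_0\|^2$ on the complement. This gives

$$\mathrm Ef(Z)^2\le\{16\delta^2+4(1.04)^2\delta\}\omega^2/\tau\le5\delta\omega^2/\tau.$$

Apply (F3) with $\sigma^2=5\delta\omega^2/\tau$, $L=8\delta\omega/\tau$ and $t=\omega/10$. We get $\langle\bar\xi,\Gamma_0\rangle\ge0.86\,\omega$, except with probability at most $2e^{-n\tau}$.

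For the centering term, let $\mu$ be the law of $X$ and consider

$$\zeta_i=A(X_i,\cdot)\mathbf 1\{a(\cdot)\le1/\tau\}\in L^2(\mu).$$

These elements are centered. By (A.1), $\|\zeta_i\|^2\le4/\tau$ and $\mathrm E\|\zeta_i\|^2\le4$. So (F3) gives $\|\bar\zeta\|\le6\sqrt\tau$, except with probability at most $2e^{-n\tau}$. The same holds for the corresponding mean $\bar\zeta^Y$ of the responses. With $\theta$ the law of $Z$, Cauchy–Schwarz gives

$$|\langle\bar\phi\otimes\bar\psi,\Gamma_0\rangle|=\Big|\int_F\bar\zeta(x)\bar\zeta^Y(y)\,d\theta\Big|\le36\tau\le36\tau^\beta\le0.01\,\omega.$$

With probability at least $1-6e^{-n\tau}$, we thus have $\langle\widehat\Gamma,\Gamma_0\rangle\ge0.85\,\omega$. Then $\widehat\omega\ge(0.85/1.04)^2\omega\ge\omega/2\ge\rho$. Since $\tau\ge(\rho/5000)^{1/\beta}$, a union bound finishes the proof. ∎

*Proof of (2.4).* Work in the original scale. We have $\|\xi\|\le a+b$, $\|\phi\|\le1+a$ and $\|\psi\|\le1+b$. So (F3) applies to $\xi-\Gamma$, $\phi$ and $\psi$, with $\sigma$ and $L$ depending only on $K_0$. Since $\rho\le M$, with probability at least $1-6pe^{-c_1n\rho}$ every predictor satisfies

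$$\|\bar\xi-\Gamma\|\le\sqrt\rho/8,\qquad \|\bar\phi\|\le\sqrt\rho/8,\qquad \|\bar\psi\|\le1.$$

On this event, $\widehat\omega_k\ge\rho$ implies $\omega_k\ge9\rho/16>\rho/2$. By Lemma 4, at most $2\Lambda M/\rho$ indices have this property. ∎

*Proof of Proposition 1.* Choose points $y_1,\dots,y_N$ whose distance matrix $D$ violates negative type. Let $G=-\Pi D\Pi$, where $\Pi$ is the centering matrix. Then $G$ has a negative eigenvalue $-\lambda_-$. Its trace $N^{-1}\sum_{i,j}D_{ij}$ is positive, so it also has a positive eigenvalue $\lambda_+$. The corresponding unit eigenvectors $e_\pm$ have coordinate sum zero. For a small fixed $t>0$, put

$$v=\sqrt{(t^2+2\rho)/\lambda_+}\;e_++(t/\sqrt{\lambda_-})\,e_-.$$

For large $n$ we have $\max_i|v_i|<1/N$. Hence $P(X=x,Y=y_i)=(1/N+xv_i)/2$, for $x=\pm1$, defines a dependent pair with uniform marginals.

Here $A(x,x')=-xx'$ and $B(y_i,y_j)=-G_{ij}$. Thus $h(x,y_i)=x(Gv)_i$ and $\omega=v^TGv=2\rho$, while

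$$\operatorname{Var}h(Z)\to\sigma^2:=t^2(\lambda_++\lambda_-)/N>0.$$

Assumption 1 holds with $\alpha=1$ and a fixed $M$. Lemma 1 and (F2) show that $\sqrt n(\widehat\omega-2\rho)$ converges in law to $N(0,4\sigma^2)$. So $P(\widehat\omega<\rho)$ tends to $\Phi(-c/(2\sigma))$ if $\kappa=1/2$, and to $1/2$ if $\kappa>1/2$. ∎

### D Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $C_0$ sufficiently large. By Lemma 1, Lemma 2(b) and Markov's inequality, a block has error above $C_0m^{-\min(\beta,1/2)}$ with probability at most $0.05$. The quartile has such an error only if at least $J_m/4$ blocks do. Now (F4) and a union bound give (2.5).

Let $\rho\ge C_0m^{-\beta}$. Lemma 1 gives $P(|R_m|\ge\rho/4)\le0.01$. Together with Lemma 2(a), this shows that

$$P(\widehat\omega_k^{(j)}\ge\rho)\ge0.47\quad\text{whenever }\omega_k\ge2\rho.\tag{D.1}$$

By (F4), (2.7) follows.

If $\eta_k\le\rho/150$, then $\mathrm E|\omega_k+2L_m|\le3\eta_k$, and so $P(|\omega_k+2L_m|\ge\rho/2)\le0.04$. A block then reaches $\rho$ with probability at most $0.05$. By (F4), no such $k$ is selected, with probability at least $1-pe^{-J_m/13}$. By Lemma 4, at most $16\cdot150^2\Lambda/\rho^2$ other indices exist. This proves (2.6).

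Under Assumption 3, consider instead the indices with $\omega_k\le\rho/2$. Lemma 2(c) gives $P(2|L_m|\ge\rho/4)\le64/\sqrt{2C_0}\le0.04$. Again a block reaches $\rho$ with probability at most $0.05$. By Lemma 4, at most $2\Lambda/\rho$ other indices exist. ∎

*Proof of Theorem 3.* Let $X_k$ be independent of $Y$, and put $t_m=3328u^{-4/J_m}$. By Lemma 3, a normalized block statistic reaches $t_m$ with probability at most $13/t_m=u^{4/J_m}/256$. A union bound over subsets of blocks gives

$$P(T_{k,m}\ge t_m)\le2^{J_m}(u^{4/J_m}/256)^{J_m/4}=u2^{-J_m}.$$

The $J_m$ are distinct positive integers as $m$ ranges over powers of two in $[4,n]$. Summing proves that $P(\widehat\pi_k\le u)\le u$.

For (2.8), put $C_2=\max\{C_0,\ 4\cdot10^4\cdot3328e\}$. Let $m$ be the smallest power of two that is at least $C_2^{1/\beta}/\varepsilon$. If $m>n$, then $n\varepsilon<2C_2^{1/\beta}$, and (2.8) is trivial for small $c_1$. Otherwise $J_m\ge n\varepsilon/(4C_2^{1/\beta})$ and $\rho\ge C_0m^{-\beta}$.

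Fix $k\in\mathcal I$. Each grand mean has expectation at most 1, so $P(\widehat S_{2,k}^{(j)}>200^2)\le0.01$. By (D.1), with probability at least $0.46$ the normalized block statistic is at least

$$m\rho/(4\cdot10^4)\ge3328\,e\,\varepsilon^{\beta-1}=3328\,e^\ell.$$

By (F4), $\widehat\pi_k\le e^{-J_m\ell/4}$ with probability at least $1-e^{-J_m/13}$. A union bound gives (2.8). ∎

### E Proof of Theorem 4 and Related Lower Bounds

*Proof of (i).* Let $u=e^{-c_1n\varepsilon\ell}$. The selection succeeds if all important predictors, and at most $d-s$ others, have $\widehat\pi_k\le u$. Note that $d-s+1\ge d/s$. By Theorem 3 and Markov's inequality, the failure probability is at most

$$2se^{-c_1n\varepsilon}+(ps/d)e^{-c_1n\varepsilon\ell}.$$

Since $\ell\ge1$, both claims follow. ∎

*Proof of (ii).* Let $Y=y_0U$ and $X_k=x_0V_k$, where $U$ and the $V_k$ take values in $\{0,1\}$. Then $\omega_k=4x_0y_0\operatorname{Cov}(U,V_k)^2$. We specify two laws $Q_0,Q_1$ of $(U,V)$ with the same marginal for $U$.

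*Case $\beta=1$.* Take $x_0=y_0=1$ and $U\sim\mathrm{Ber}(1/2)$. Let $P(V=U\mid U)=(1+t)/2$, with $t=0$ under $Q_0$ and $t=\sqrt{8\rho}$ under $Q_1$. Assumption 1 holds, and $\omega=t^2/4=2\rho$ under $Q_1$. Also $\chi^2(Q_0\|Q_1)\le16\rho$ and $\mathrm{KL}(Q_1\|Q_0)\le8\rho$.

*Case $\beta<1$.* Take any $q,r\ge1$ with $1/q+1/r=1/\alpha$, and put

$$\tau=(128\rho)^{1/\beta}\le1/4,\qquad x_0=\tau^{-1/q}/4,\qquad y_0=\tau^{-1/r}/2.$$

Under $Q_0$, let $U$ and $V$ be independent $\mathrm{Ber}(\tau)$ variables. Under $Q_1$, change only $P(V=1\mid U=1)$, to $1/2$. In both cases $P(V=1)\le2\tau$, so $\|a(X)\|_q\le1$ and $\|b(Y)\|_r\le1$. Thus Assumption 1 holds. Under $Q_1$,

$$\operatorname{Cov}(U,V)=\tau(1-\tau)(1/2-\tau)\ge3\tau/16,$$

so $\omega\ge\tau^\beta/64=2\rho$. Direct calculation gives $\chi^2(Q_0\|Q_1)\le\tau$ and $\mathrm{KL}(Q_1\|Q_0)\le\tau\log(1/\tau)$.

In either case, for some $C=C(\alpha)$,

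$$\chi:=\chi^2(Q_0\|Q_1)\le C\varepsilon,\qquad \mathrm{KL}(Q_1\|Q_0)\le C\varepsilon\ell.\tag{E.1}$$

For $S\subseteq\{1,\dots,p\}$, let the $V_k$ be conditionally independent given $U$. Let $(U,V_k)$ have law $Q_1$ for $k\in S$, and $Q_0$ otherwise. Write $P_S$ for the law of the sample. All configurations have positive probability, and the conditional odds of $U$ given the predictors depend on $V_k$ exactly when $k\in S$. Hence $\mathcal I=S$, and the law lies in $\mathcal P$ when $|S|=s$.

Suppose that a rule $\widehat S$, with $|\widehat S|\le d$, satisfies $P_S(S\subseteq\widehat S)\ge3/4$ whenever $|S|=s$. For each $S_0$ of size $s-1$,

$$\frac1{p-s+1}\sum_{k\notin S_0}P_{S_0}(k\in\widehat S)\le\frac{4d}{3p}\le\frac13.\tag{E.2}$$

Let $\bar P_S=s^{-1}\sum_{k\in S}P_{S\setminus\{k\}}$. By (E.2), the average of $\bar P_S(S\subseteq\widehat S)$ over sets of size $s$ is at most $1/3$. For some $S$, the total variation distance between $P_S$ and $\bar P_S$ is therefore at least $5/12$.

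Under $P_S$ and given the responses, the ratios $dP_{S\setminus\{k\}}/dP_S$, $k\in S$, are independent with mean one. Each has unconditional second moment $(1+\chi)^n$. Consequently,

$$\frac{25}{36}\le\chi^2(\bar P_S\|P_S)=\frac{(1+\chi)^n-1}s.$$

As $1+25s/36\ge\sqrt{2s}$, (E.1) gives

$$Cn\varepsilon\ge n\chi\ge\tfrac12\log(2s).\tag{E.3}$$

Next fix $S_0$. By (E.2), some $k\notin S_0$ has $P_{S_0}(k\in\widehat S)\le4d/(3p)$. The same event has probability at least $3/4$ under $P_{S_0\cup\{k\}}$. The data processing inequality gives

$$Cn\varepsilon\ell\ge n\,\mathrm{KL}(Q_1\|Q_0)\ge\tfrac34\log\frac{3p}{4d}-\log2.$$

By (E.3), $n\varepsilon\ell$ is bounded below by a positive constant, which absorbs the additive constants. Thus $n\varepsilon$ exceeds a constant multiple of both $\log(2s)$ and $\log(p/d)/\ell$. This means that $n>c_2n^*$. ∎

*The endpoint in Remark 3.* Take $q=r=1$ in the second construction and let $\tau\le1/4$ be arbitrary. The first moments remain bounded, $\omega\ge1/64$ and $\chi\le\tau$. For any fixed $n$, the necessary condition $n\chi\ge\frac12\log(2s)$ fails when $\tau$ is small.

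*Optimality in Remark 2.* Suppose that two laws have DC values at least $2\delta$ apart and Kullback–Leibler divergence at most $\Delta$. Then any estimator errs by at least $\delta$, under one of them, with probability at least $e^{-n\Delta}/4$ (Tsybakov, 2009, Theorem 2.2). For $\beta\le1/2$, use $Q_0,Q_1$ with $\rho=\delta$, for which $\mathrm{KL}(Q_0\|Q_1)\le\chi\le C\delta^{1/\beta}$. For $\beta>1/2$, use the first construction with $t=1/2$ and $t=1/2+8\delta$, for which the divergence is at most $128\delta^2$.
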